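# On When Invariant Representations Guarantee Domain Adaptation: Convexity Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant representation with small source error can have large target error, and the standard bounds account for this through a term that depends on the target labels. We determine for which architectures this term can be removed. Consider any class of continuous target encoders that has input and output biases and can approximately align any two distributions. We prove that alignment and a small source margin error guarantee a small target error on all realizable problems if and only if, up to one fixed linear map, every encoder is the gradient of a convex function. In that case the target error obeys a bound that is linear in the alignment error. In every other case there are problems with no label shift, zero source error, vanishing alignment error and target error at least $2/3$. The proof rests on an axiomatic characterization of optimal transport with bilinear cost, whose axioms mention neither a cost nor optimality. It also gives a necessary condition for exact invariance, which covers Brenier maps and autoregressive flows as its two extreme cases.

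## 1 Introduction

Many methods for unsupervised domain adaptation train an encoder until the target features are distributed like the source features, and then reuse the source classifier (Ganin et al., 2016; Tzeng et al., 2017). Zhao et al. (2019) showed that this can fail completely, because the encoder may align the two distributions while exchanging their classes. Their upper bound records the failure in a conditional shift term, and the earlier bound of Ben-David et al. (2010) records it in the optimal joint error $\lambda^*$. Neither term can be evaluated without target labels. Zhao et al. left open which properties of the feature transformation keep the conditional shift small.

Two requirements pull in opposite directions. The encoders must be rich enough to align the domains, and restricted enough that they cannot do so incorrectly. Several sufficient restrictions are known, and one might expect that many more remain to be designed. We therefore ask:

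> *Which architectures can align any two domains, and still guarantee that alignment and a small source error imply a small target error?*

We show that there is essentially one. Suppose that the architecture has bias terms and can tell any two inputs apart, and that inputs and features have the same dimension. Then the guarantee holds exactly when there is one invertible matrix $M$ such that every encoder has the form $M\nabla\varphi$ with $\varphi$ convex. If the features have smaller dimension than the inputs, the guarantee never holds. Theorem 4.3 gives the statement in all dimensions.

The sufficiency of convexity follows from known stability arguments for optimal transport. Our contribution is its necessity. We do not assume that the encoders are smooth, invertible or monotone, or that they minimize a cost. The cost is constructed from the requirement that alignment be unambiguous.

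## 2 Preliminary

**Notations.** Target inputs $X$ lie in $\mathbb R^D$, features $Z$ in $\mathbb R^d$, and labels $Y$ in $\{0,1\}$. We write $B_R$ for the closed ball of radius $R$ in $\mathbb R^D$, $g_\#P$ for the law of $g(X)$ when $X\sim P$, and $W_1$ for the Wasserstein distance. A *convex gradient* is a map $\nabla\varphi$ with $\varphi:\mathbb R^D\to\mathbb R$ convex and continuously differentiable. A set is *residual* if it contains a countable intersection of dense open sets. We write $v\propto w$ if $v$ is a positive multiple of $w$.

### 2.1 Problem Setup

As in Tzeng et al. (2017), the source encoder is fixed and the target encoder $g$ is learned. A *problem* consists of a source law of $(Z,Y)$ and a target law of $(X,Y)$. We denote their unlabeled marginals by $\mathcal D_S^Z$ and $\mathcal D_T$. For a classifier $h:\mathbb R^d\to\{0,1\}$ and a margin $\rho>0$, let

$$
\begin{aligned}
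\varepsilon_T(h\circ g)&=\Pr\nolimits_T[h(g(X))\ne Y],\\
\varepsilon_S^\rho(h)&=\Pr\nolimits_S[h(z)\neq Y\text{ for some }z\text{ with }|z-Z|\le\rho],\\
\operatorname{gap}(g)&=W_1(g_\#\mathcal D_T,\mathcal D_S^Z).
\end{aligned}
$$

The problem is *realized by* $g^*$ if the target law of $(g^*(X),Y)$ equals the source law of $(Z,Y)$. This is the most favorable case for invariant representations: there is no label shift, and a correct invariant encoder exists.

### 2.2 Architectures and Guarantees

**Definition 2.1.** An *architecture* is a set $\mathcal G$ of continuous maps $\mathbb R^D\to\mathbb R^d$ that contains $x\mapsto g(x+b)+c$ for all $g\in\mathcal G$, $b\in\mathbb R^D$ and $c\in\mathbb R^d$. It is *universal* if for all finitely supported $P$ and $Q$ there are distributions $P_k$ and encoders $g_k\in\mathcal G$ such that $P_k\to P$ and $(g_k)_\#P_k\to Q$ weakly.

A network with an affine first and last layer has the required biases. Our notion of universality is weaker than the usual one, under which every density can be pushed arbitrarily close to every distribution. Multilayer perceptrons, autoregressive flows and convex gradients all satisfy it.

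**Definition 2.2.** An architecture is *safe* if for every $g^*\in\mathcal G$ and $R,\rho>0$ there is a nondecreasing function $\omega\ge0$, with $\omega(t)\to0$ as $t\to0$, such that

$$
\varepsilon_T(h\circ g)\le\varepsilon_S^\rho(h)+\omega(\operatorname{gap}(g))
$$

for all $g\in\mathcal G$, all $h$, and all problems realized by $g^*$ with $\mathcal D_T$ supported in $B_R$.

A safe architecture thus has a distribution-free bound with no $\lambda^*$ term. The rate $\omega$ may be arbitrarily slow and may depend on the true encoder.

## 3 Related Work

The failure of marginal alignment was identified by Zhao et al. (2019) and Johansson et al. (2019), and for unpaired translation by Galanti et al. (2018) and Moriakov et al. (2020). Tachet des Combes et al. (2020) obtain guarantees once the class-conditional feature laws are aligned. Other work removes the ambiguity through asymmetry of the data (Gulrajani and Hashimoto, 2022; Syrota et al., 2026), or through structural assumptions and an aligned pair (Shrestha et al., 2026).

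The closest work restricts the map itself. Convex gradients (Brenier, 1991; McCann, 1995) and increasing triangular maps (Rosenblatt, 1952; Knothe, 1957) are determined by their input and output laws. Xi and Bloem-Reddy (2023) use this to identify generative models. Transport structure is assumed or imposed for domain adaptation by Courty et al. (2017), de Bézenac et al. (2019) and Rakotomamonjy et al. (2020). All these results give sufficient conditions. To our knowledge, no converse was known.

On finite spaces the converse is false. There, a family of allowed supports that gives exactly one coupling for each pair of marginals is a triangulation of a product of two simplices, and some of these come from no cost (De Loera, 1996). Our theorem is close in spirit to the characterizations of scoring rules by Young (1975) and of truthful mechanisms by Roberts (1979). Its last step uses a theorem of Saks and Yu (2005). Its planar step resembles the closure conditions behind additive utility (Debreu, 1960).

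## 4 Theoretical Analysis

We first show that some natural restrictions are unsafe. We then give a bound for convex gradients, and finally prove that there is no alternative to them. All proofs are in Appendix A.

### 4.1 Invertibility and Monotonicity Are Not Sufficient

In both examples $D=d=2$ and $g^*$ is the identity.

Let $\mathcal D_T$ be uniform on the vertices of a regular $2m$-gon centered at the origin, with alternating labels and $m\ge3$. The rotation $g$ by $\pi/m$ is exactly invariant. Every classifier with zero source error has target error $1$ after this rotation. Yet $g$ is a linear isometry, is close to the identity for large $m$, and is strictly monotone: $\langle x-x',g(x)-g(x')\rangle>0$ for $x\ne x'$.

Next let $\mathcal D_T$ be uniform on $(0,0)$ and $(\delta,1)$, with opposite labels. The autoregressive map

$$g(x_1,x_2)=(x_1,\;x_2+1-2x_1/\delta)$$

sends these points to $(0,1)$ and $(\delta,0)$. For $0<\delta<1$ its gap is $\delta$, and the nearest-neighbor classifier has target error $1$.

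### 4.2 A Generalization Upper Bound

The following lemma is a variant of the stability estimates of Gigli (2011) and Li and Nochetto (2021).

**Lemma 4.1.** Let $g,g^*$ be convex gradients and let $P$ be supported in $B_R$. Choose $0<\tau\le R$ so that $|g^*(x)-g^*(x')|\le\rho/2$ whenever $x\in B_R$ and $|x-x'|\le\tau$. Then

$$P(|g-g^*|>\rho)\le\frac{6R}{\tau\rho}\,W_1(g_\#P,g^*_\#P).$$

It yields a bound that also tolerates label shift.

**Theorem 4.1.** Let $\mathcal D_T$ be supported in $B_R$, and let both labels occur in both domains. Suppose that a $\beta$-Lipschitz convex gradient $g^*$ maps each class-conditional target law to the corresponding source law. Put $\Delta=|\Pr_S[Y=1]-\Pr_T[Y=1]|$. Then for every convex gradient $g$, every $h$ and every $0<\rho\le2\beta R$,

$$\varepsilon_T(h\circ g)\le\varepsilon_S^\rho(h)+\Delta+\frac{12\beta R}{\rho^2}\big(\operatorname{gap}(g)+2\beta R\Delta\big).$$

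**Remark.** The conditional shift of the learned encoder does not appear. A linear dependence on $\Delta$ is unavoidable, because $\varepsilon_S^\rho+\varepsilon_T\ge\Delta$ whenever the gap is zero. This is the total variation form of the lower bound of Zhao et al. (2019).

**Remark.** It matters that the source encoder is fixed. Suppose two source encoders give two oppositely labeled points nonzero feature differences $v$ and $v'$, with $v\not\propto v'$. Choose $u$ with $\langle u,v\rangle>0>\langle u,v'\rangle$. There are symmetric positive definite matrices sending $u$ to $v$ and to $-v'$. On the target $\{0,u\}$, both source encoders therefore admit an exactly invariant convex gradient, and the two predict opposite labels.

### 4.3 Convexity Is Necessary

We study an architecture through the finite matchings that it can approximate. In the next definition, a tuple of pairs is admissible if the set of its entries is.

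**Definition 4.1.** A *matching rule* is a family of subsets of $\mathbb R^D\times\mathbb R^d$, called *admissible*, with three properties.

* **(A1) Consistency.** A set is admissible if and only if all its finite subsets are. Translates of admissible sets by any $(b,c)$ are admissible. Limits of admissible $n$-tuples are admissible.
* **(A2) Existence.** For all $x_1,\dots,x_n$ and $z_1,\dots,z_n$, with repetitions allowed, some permutation $\sigma$ makes $(x_i,z_{\sigma(i)})_{i\le n}$ admissible.
* **(A3) Uniqueness up to ties.** Every admissible tuple is a limit of rigid tuples. An admissible tuple $(x_i,z_i)_{i\le n}$ is *rigid* if admissibility of $(x_i,z_{\sigma(i)})_{i\le n}$ implies $z_{\sigma(i)}=z_i$ for all $i$.

Fix a matching rule. The first lemma says that a new feature can be assigned without disturbing any earlier assignment.

**Lemma 4.2.** Let $\Gamma$ be a nonempty admissible set with finitely many inputs $x_1,\dots,x_n$. For every $y\in\mathbb R^d$, some $\Gamma\cup\{(x_j,y)\}$ is admissible. Hence $\Gamma$ lies in an admissible set $\bigcup_i\{x_i\}\times E_i$ whose *cells* $E_i$ cover $\mathbb R^d$.

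The second lemma describes how two points are matched. Define

$$O=\{(u,v):\ \{(0,0),(u,-v)\}\text{ is not admissible}\}.$$

**Lemma 4.3.** The set $O$ is open and has the following properties.

**(a)** If $\{(x,z),(x',z')\}$ is admissible and $z\ne z'$, then $(x-x',z-z')$ lies in the closure of $O$. It lies in $O$ if the pair is rigid.

**(b)** For each $v$ there is $b_v\neq0$ such that $\langle b_v,u\rangle>0$ whenever $(u,v)\in O$.

**(c)** There are a residual set $\Omega\subseteq\mathbb R^D\setminus\{0\}$, closed under nonzero scalar multiples, and a continuous map $a$ from $\Omega$ to the unit sphere of $\mathbb R^d$ such that, for $u\in\Omega$,

$$(u,v)\in O\iff\langle a(u),v\rangle>0.$$

In particular, an admissible pair with $x-x'\in\Omega$ satisfies

$$\langle a(x-x'),z-z'\rangle\ge0.\tag{1}$$

Moreover $a(tu)=\operatorname{sign}(t)\,a(u)$ for $t\ne0$. If $u,u',u+u'\in\Omega$ and $a(u)\ne-a(u')$, then

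$$a(u+u')\text{ is a nonnegative combination of }a(u)\text{ and }a(u').\tag{2}$$

Many nonlinear maps of the circle satisfy (2). The main step is to exclude them. We surround one cell by others and then delete it. If $a$ were nonlinear, the remaining cells would form a pinwheel whose hole none of them can absorb, contrary to Lemma 4.2.

**Lemma 4.4.** Let $V\subseteq\mathbb R^D$ be a two-dimensional subspace whose unit circle meets $\Omega$ in a residual subset. There is a linear map $A_V:V\to\mathbb R^d$ with $a(u)\propto A_Vu$ for all $u\in\Omega\cap V$.

These maps fit together into a single cost.

**Theorem 4.2.** For every matching rule there is a nonzero $A\in\mathbb R^{d\times D}$ such that every admissible tuple and every permutation $\sigma$ satisfy

$$\sum_i\langle Ax_i,z_i\rangle\ge\sum_i\langle Ax_{\sigma(i)},z_i\rangle.$$

Moreover, $\langle A(x-x'),z-z'\rangle>0$ for every rigid pair with $z\neq z'$.

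Thus every matching rule solves optimal transport for the cost $-\langle Ax,z\rangle$.

To apply this to an architecture, call $(x_i,g(x_i))_{i\le n}$ with $g\in\mathcal G$ a *graph tuple*. Declare a set admissible if every tuple of its elements is a limit of graph tuples. We say that $\mathcal G$ *fails* if there are $g^*\in\mathcal G$, $R,\rho>0$, a classifier $h$, finitely supported problems in $B_R$ realized by $g^*$, and encoders $g_k\in\mathcal G$, such that on the $k$-th problem

$$\varepsilon_S^\rho(h)=0,\qquad\operatorname{gap}(g_k)\to0,\qquad\varepsilon_T(h\circ g_k)\ge2/3.$$

**Lemma 4.5.** The admissible sets of a universal architecture satisfy (A1) and (A2). If some graph tuple is not rigid, the architecture fails.

We can now state the main result.

**Theorem 4.3.** For a universal architecture $\mathcal G$, in any dimensions $D,d\ge1$, the following are equivalent.

1. $\mathcal G$ is safe.
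2. $\mathcal G$ does not fail.
3. There is a nonzero $A\in\mathbb R^{d\times D}$ such that, for every $g\in\mathcal G$, the map $A^\top g$ is a convex gradient and $A^\top$ is one-to-one on the range of $g$.
4. $\mathcal G$ is safe with linear rates $\omega$.

**Corollary 4.1.** Let $\mathcal G$ be universal, and suppose that any two distinct inputs receive different features under some $g\in\mathcal G$. If $d<D$, then $\mathcal G$ fails. If $d=D$, then $\mathcal G$ is safe if and only if, for one invertible matrix $M$, every $g\in\mathcal G$ is $M$ times a convex gradient.

**Remark.** Safe universal architectures exist. One example is the attention layer with tied weights,

$$g(x)=\sum_i\operatorname{softmax}_i\big((t\langle w_j,x\rangle+b_j)_j\big)\,w_i,\qquad t>0,$$

which is the gradient of a scaled log-sum-exp. By Theorem 4.3, no other choice of layers or constraints gives a safe universal architecture unless it enforces condition 3.

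Definition 2.2 concerns approximate alignment in a weak metric. One may ask whether insisting on exact invariance, such as zero Jensen–Shannon divergence, opens up new designs. Call $\mathcal G$ *exactly safe* if, on every finitely supported problem realized by a member of $\mathcal G$, zero gap and zero source error imply zero target error. Call it *flexible* if, for each $n$, the set of graph $n$-tuples lies in the closure of its interior.

**Theorem 4.4.** If $\mathcal G$ is universal, flexible and exactly safe, then there is a nonzero $A$ such that $A^\top g$ is a convex gradient for every $g\in\mathcal G$.

**Remark.** Let $r$ be the rank of $A$. After fixed linear changes of coordinates, the first $r$ features are a convex gradient in the first $r$ inputs. Brenier maps have $r=D$, and autoregressive flows have $r=1$. The two classical identifiable families are therefore instances of one necessary condition.

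## 5 Conclusion and Future Work

Among universal architectures with biases, invariance and a small source margin error guarantee adaptation exactly when the encoders are convex gradients up to a fixed linear map. Every other such architecture needs assumptions on the data, extra supervision, or a training procedure that selects among the invariant solutions.

Our classification concerns a fixed source representation, and it does not cover a single encoder shared by both domains. It would also be interesting to remove the biases from Definition 2.1. Nonlinear changes of coordinates then produce further safe classes, and we do not know whether every such class is optimal for some cost.

## References

* S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
* Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
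* N. Courty, R. Flamary, D. Tuia, A. Rakotomamonjy. Optimal transport for domain adaptation. *IEEE TPAMI*, 2017.
* E. de Bézenac, I. Ayed, P. Gallinari. Optimal unsupervised domain translation. arXiv:1906.01292, 2019.
* G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, 1960.
* J. A. De Loera. Nonregular triangulations of products of simplices. *Discrete Comput. Geom.*, 1996.
* T. Galanti, S. Benaim, L. Wolf. Risk bounds for unsupervised cross-domain mapping with IPMs. arXiv:1807.08501, 2018.
* Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 2016.
* N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinburgh Math. Soc.*, 2011.
* I. Gulrajani, T. Hashimoto. Identifiability conditions for domain adaptation. *ICML*, 2022.
* F. D. Johansson, D. Sontag, R. Ranganath. Support and invertibility in domain-invariant representations. *AISTATS*, 2019.
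* H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.
* W. Li, R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.*, 2021.
* R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.
* N. Moriakov, J. Adler, J. Teuwen. Kernel of CycleGAN as a principal homogeneous space. *ICLR*, 2020.
* J. C. Oxtoby. *Measure and Category*. Springer, 1980.
* A. Rakotomamonjy et al. Optimal transport for conditional domain matching and label shift. arXiv:2006.08161, 2020.
* K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.
* R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
* M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
* M. Saks, L. Yu. Weak monotonicity suffices for truthfulness on convex domains. *ACM EC*, 2005.
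* S. Shrestha, S. Timilsina, H.-S. Nguyen, X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.
* S. Syrota, A. Lopez i Serrano, J. Franck, S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.
* R. Tachet des Combes, H. Zhao, Y.-X. Wang, G. J. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. *NeurIPS*, 2020.
* E. Tzeng, J. Hoffman, K. Saenko, T. Darrell. Adversarial discriminative domain adaptation. *CVPR*, 2017.
* Q. Xi, B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*, 2023.
* H. P. Young. Social choice scoring functions. *SIAM J. Appl. Math.*, 1975.
* H. Zhao, R. Tachet des Combes, K. Zhang, G. J. Gordon. On learning invariant representation for domain adaptation. arXiv:1901.09453, 2019.

## A Missing Proofs

### A.1 Proofs of Lemma 4.1 and Theorem 4.1

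*Proof of Lemma 4.1.* Write $g^*=\nabla\varphi$ and $w=W_1(g_\#P,g^*_\#P)$. Define

$$\psi(z)=\max_{x'\in B_{2R}}\big(\langle x',z\rangle-\varphi(x')\big),\qquad H(x,z)=\varphi(x)+\psi(z)-\langle x,z\rangle.$$

The function $\psi$ is $2R$-Lipschitz. For $x\in B_R$ we have $H(x,z)\ge0$ and $H(x,g^*(x))=0$. If $|z-g^*(x)|>\rho$, let $x'$ be the point at distance $\tau$ from $x$ in the direction $z-g^*(x)$. By convexity,

$$H(x,z)\ge\langle x'-x,z\rangle-\varphi(x')+\varphi(x)\ge\langle x'-x,z-g^*(x')\rangle\ge\tau\rho/2.$$

Let $X\sim P$, and couple $Z'\sim g_\#P$ with $X$ so that $\mathbb E|Z'-g^*(X)|=w$. Since $g$ is a convex gradient, the Fenchel–Young inequality gives

$$\mathbb E\langle X,g(X)\rangle\ge\mathbb E\langle X,Z'\rangle\ge\mathbb E\langle X,g^*(X)\rangle-Rw.$$

Therefore

$$\mathbb EH(X,g(X))=\mathbb E[\psi(g(X))-\psi(g^*(X))]+\mathbb E\langle X,g^*(X)-g(X)\rangle\le3Rw.$$

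Markov's inequality completes the proof. ∎

*Proof of Theorem 4.1.* A target mistake requires either $|g(X)-g^*(X)|>\rho$ or a margin error of $h$ at $(g^*(X),Y)$. The second event has probability at most $\varepsilon_S^\rho(h)+\Delta$. The set $g^*(B_R)$ has diameter at most $2\beta R$, so $W_1(g^*_\#\mathcal D_T,\mathcal D_S^Z)\le2\beta R\Delta$. Now apply the triangle inequality and Lemma 4.1 with $\tau=\rho/(2\beta)$. ∎

### A.2 Proof of Lemma 4.2

First let $(x_i,z_i)_{i\le n}$ be rigid. Apply (A2) to the following lists. The inputs are two copies of each $x_i$ and one extra copy of $x_1$. The features are two copies of each $z_i$ and one copy of $y$.

Any $s$ feature indices have $2s$ copies, while any $s-1$ input indices have at most $2s-1$. By Hall's theorem, the resulting admissible matching contains $(x_i,z_{\sigma(i)})_{i\le n}$ for some permutation $\sigma$. By rigidity it contains every $(x_i,z_i)$. It also contains some $(x_j,y)$, as required.

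A general admissible tuple is a limit of rigid tuples. Pass to a subsequence on which $j$ is constant and use (A1).

If the claim failed for an infinite $\Gamma$, each $j$ would be obstructed by a finite subset of $\Gamma$. The union of these subsets would contradict the finite case.

Finally, Zorn's lemma gives a maximal admissible extension of $\Gamma$ with the same inputs. Its cells cover $\mathbb R^d$ by the first assertion. ∎

### A.3 Proof of Lemma 4.3

By (A1), $O$ is open, $O=-O$, and

$$\{(x,z),(x',z')\}\text{ is admissible}\iff(x-x',z'-z)\notin O.\tag{3}$$

By (A2), $O$ contains no point of the form $(u,0)$ or $(0,v)$.

*Part (a).* For a rigid pair with $z\ne z'$, the swapped pair is not admissible, so $(x-x',z-z')\in O$. The general case follows from (A3).

*Part (b).* Write $O_u=\{v:(u,v)\in O\}$. We first show that $O_u$ lies in an open half-space whose boundary contains the origin. Otherwise $0$ lies in the convex hull of the open set $O_u$. Approximate the convex weights by rationals, and subtract the resulting small average from each vector. This gives $v_1,\dots,v_r\in O_u$, with repetitions, whose sum is zero.

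Apply (A2) to the features $z_j=v_1+\dots+v_j$, indexed modulo $r$, and to one input $u$ and $r-1$ inputs $0$. If $u$ receives $z_j$, then $0$ receives $z_{j+1}$. By (3), $v_{j+1}\notin O_u$, a contradiction. The same argument with inputs and features exchanged proves (b).

*Part (c).* By (A2) and (a), for every $u$ and every $v\neq0$, one of $(u,\pm v)$ lies in the closure of $O$. So the open set $\{(u,v):v\in O_u\cup-O_u\}$ is dense. By Lemma B.3, $O_u\cup-O_u$ is dense for a residual set of $u$.

Fix such a $u$. The half-space containing $O_u$ is then unique, and $O_u$ is dense in it. Let $n$ be its inner unit normal. If $u_k\to u$ and $n_k$ is the inner unit normal of a half-space containing $O_{u_k}$, then

$$n_k\to n.\tag{4}$$

Indeed, each $v\in O_u$ lies in $O_{u_k}$ for large $k$, so every limit point of $n_k$ has nonnegative inner product with all of $O_u$.

Suppose that $\langle n,v\rangle>0$ but $v\notin O_u$. By (a), $(u,-v)$ is a limit of points of $O$, and (4) gives $\langle n,-v\rangle\ge0$, a contradiction. So $O_u$ is the whole open half-space.

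Let $\Omega$ be the set of all $u$ for which $O_u$ is such a half-space, and let $a(u)$ be its inner unit normal. Then $\Omega$ is residual, $a$ is continuous by (4), and (1) follows from (3).

Next let $(u,v)\in O$ and $t>0$. If $(tu,v)\notin O$, then (a) gives points $(tu_k,-v_k)\in O$ with $(u_k,v_k)\to(u,v)$. For large $k$, both $(-tu_k,v_k)$ and $(u_k,v_k)$ lie in $O$, contrary to (b). Hence $O_{tu}=O_u$. Together with $O=-O$, this proves the claims about scalar multiples.

Finally, if $v\in O_u\cap O_{u'}$, then (b) gives $(-u-u',v)\notin O$, so $\langle a(u+u'),v\rangle\ge0$. When $a(u)\ne-a(u')$, the set $O_u\cap O_{u'}$ is nonempty, and so is dense in the intersection of the two closed half-spaces. Farkas' lemma gives (2). ∎

### A.4 Proof of Lemma 4.4

Let $L$ be the number of distinct lines spanned by the vectors $a(u)$ with $u\in\Omega\cap V$.

**Case $L=1$.** Here $a$ takes only two values $\pm n$. If $a(u)=n$, then $(u,n)\in O$, so $\langle b_n,u\rangle>0$. Since $a$ is odd, $A_Vu=\langle b_n,u\rangle n$ has the required property.

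For $L\ge2$ we use the following consequence of (2). If $a(u)$ and $a(u')$ are independent, then along the segment from $u$ to $u'$, the value of $a$ moves monotonically on the short arc from $a(u)$ to $a(u')$. This holds because each later point of the segment is a positive combination of any earlier point and $u'$.

**The cases $L=2,3$ do not occur.** Take such a segment in $V$ and put $w=u'-u$. On this segment $a$ is monotone, takes finitely many values, and by continuity is constant near both ends. So there are an interior point $e$ and independent vectors $n_1,n_2$ such that, for all small $t>0$ at which these values are defined,

$$a(e-tw)=n_1,\qquad a(e+tw)=n_2.$$

Let $(\eta_1,\dots,\eta_5)=(2,5,3,1,4)$ and $x_i=ie+\delta\eta_iw$, with $\delta>0$ small. Perturb these inputs within $V$ so that all their differences lie in $\Omega$. For $i<j$, the value $a(x_j-x_i)$ is then $n_1$ if $\eta_j<\eta_i$, and $n_2$ otherwise.

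Put $p(y)=\langle n_1,y\rangle$ and $q(y)=\langle n_2,y\rangle$. Say that $x_i$ is *left of* $x_j$ if, in every admissible set, each feature of $x_i$ has $p$-value at most that of each feature of $x_j$. Define *below* in the same way using $q$. By (1):

* $x_1$ is below $x_2,x_3,x_5$ and left of $x_4$;
* $x_2$ is left of $x_3,x_4,x_5$;
* $x_3$ is left of $x_4$ and below $x_5$;
* $x_4$ is below $x_5$.

Apply (A2) to two copies of each input and to ten features with distinct $p$-values and distinct $q$-values. Let $I_p$ and $I_q$ be the open intervals between the $p$-values and between the $q$-values of the two features of $x_3$.

Now add features one at a time, using Lemma 4.2. A feature with $p\in I_p$ cannot go to $x_2$ or $x_4$. It must go to $x_1$ if $q$ is small enough, and to $x_5$ if $q$ is large enough. Similarly, a feature with $q\in I_q$ must go to $x_2$ if $p$ is small enough, and to $x_4$ if $p$ is large enough. We can therefore obtain an admissible set $\{(x_i,z_i):i=1,2,4,5\}$ with

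$$p(z_5)<p(z_1),\qquad q(z_2)<q(z_4).$$

Keep only these four pairs. Choose $y$ with $p(z_5)<p(y)<p(z_1)$ and $q(z_2)<q(y)<q(z_4)$. Then $y$ cannot go to $x_1$, which is below $x_2$, or to $x_2$, which is left of $x_5$. Nor can it go to $x_4$, which has $x_1$ on its left, or to $x_5$, which has $x_4$ below it. This contradicts Lemma 4.2.

**Case $L\ge4$.** Choose a triangle $x_1x_2x_3$ in $V$ whose edge vectors lie in $\Omega$ and have pairwise independent values of $a$. By (2), $a(x_1-x_3)$ is a positive combination of $a(x_1-x_2)$ and $a(x_2-x_3)$. So there are affinely independent points $X_1,X_2,X_3$ in a two-dimensional subspace $W\subseteq\mathbb R^d$ with $X_i-X_j\propto a(x_i-x_j)$.

Read the indices $1,2,3$ cyclically, and put

$$u_i(t)=e^t(x_i-x_{i+1})+(x_i-x_{i+2}),\qquad R_i=\{t\in\mathbb R:u_i(t)\in\Omega\}.$$

Each $R_i$ is residual. For $t\in R_i$, (2) gives $\lambda_i,\mu_i\ge0$ with $\lambda_i+\mu_i=1$ and

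$$a(u_i(t))\propto\lambda_i(X_i-X_{i+1})+\mu_i(X_i-X_{i+2}).$$

Let $F_i(t)=\log(\lambda_i/\mu_i)\in[-\infty,\infty]$. This function is nondecreasing and continuous on $R_i$. By continuity of $a$ at the edge vectors, $F_i(t)\to\pm\infty$ as $t\to\pm\infty$.

*Step 1: a Ceva identity.* We claim that if $t_i\in R_i$ and $t_1+t_2+t_3=0$, then

$$\lambda_1\lambda_2\lambda_3=\mu_1\mu_2\mu_3.\tag{5}$$

Choose positive weights $\pi_i$ with sum $1$ and $\pi_{i+1}/\pi_{i+2}=e^{t_i}$. The point $x_0=\sum_i\pi_ix_i$ satisfies $x_i-x_0\propto u_i(t_i)$. Apply (A2) to two copies of each of the four inputs and to eight distinct features in $W$. By Lemma 4.2, extend the matching to cells $E_0,\dots,E_3$ that cover $\mathbb R^d$. All four are nonempty, and $E_0$ contains two points of $W$.

Delete the input $x_0$. By Lemma 4.2, the other three cells can be enlarged to a cover. By (1), Lemma B.1 applies to that cover. So there are affine functions $\ell_i(y)=\langle X_i,y\rangle-c_i$ such that $\ell_i$ is the largest of the three on $E_i$.

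Return to the four original cells, and define

$$m_i=\ell_i-\lambda_i\ell_{i+1}-\mu_i\ell_{i+2},\qquad s_i=\sup_{E_0}m_i.$$

The gradient of $m_i$ is a positive multiple of $a(x_i-x_0)$. By (1), $s_i$ is finite and $m_i\ge s_i$ on $E_i$.

Suppose that $\ell_i(y)$ is strictly the largest of the three values and that $m_i(y)<s_i$. Then $y$ lies in none of $E_1,E_2,E_3$. Hence $y\in E_0$, and $m_{i+1}(y)\le s_{i+1}$. By continuity, this last inequality also holds when $\ell_i(y)$ is only weakly the largest. For $r\ge0$, take $y$ with $\ell_i(y)=\ell_{i+1}(y)=\ell_{i+2}(y)+r$. We obtain

$$\mu_ir<s_i\ \Longrightarrow\ \lambda_{i+1}r\le s_{i+1}.\tag{6}$$

Suppose now that $\lambda_1\lambda_2\lambda_3>\mu_1\mu_2\mu_3$, so that every $\lambda_i$ is positive. The three $\ell_i$ agree at only one point of $W$. So at some point of $E_0$ there is an index $i$ for which $\ell_i$ is largest and $\ell_i>\ell_{i+1}$. For this index $s_i>0$. Then (6) forces $\mu_i>0$ and

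$$s_{i+1}\ge s_i\lambda_{i+1}/\mu_i>0.$$

Going around the triangle gives $s_i\ge s_i\lambda_1\lambda_2\lambda_3/(\mu_1\mu_2\mu_3)>s_i$, a contradiction. Reversing the cyclic order excludes the opposite inequality. This proves (5).

*Step 2: each $F_i$ is affine.* The vectors $\pm u_i(t)$ cover all directions of $V$ except those of the edges. Since $L\ge4$, one of the $F_i$, say $F_1$, is finite somewhere. By continuity it is finite on $I\cap R_1$ for some open interval $I$. For $t\in I\cap R_1$, identity (5) gives

$$F_3(-s-t)=-F_1(t)-F_2(s)$$

whenever the terms are defined, with infinite values allowed.

Extend $F_2$ to a nondecreasing right-continuous function on $\mathbb R$. Compare the last identity at two points $t>t'$ of $I\cap R_1$. With $\delta=t-t'$ and $c=F_1(t)-F_1(t')$, we get

$$F_2(s+\delta)=F_2(s)+c.$$

This holds for a residual set of $s$, hence for all $s$ by right-continuity. The number $\delta$ can be taken arbitrarily small.

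If $F_2$ were infinite somewhere, this identity and monotonicity would make it constant, contrary to its limits. So $F_2$ is finite. Its asymptotic slope $\kappa=c/\delta$ is positive and does not depend on $\delta$. Also $F_2(s)-\kappa s$ differs from $F_2(0)$ by at most $\kappa\delta$. Hence $F_2$ is affine. By (5), $F_3$ and then $F_1$ are affine with the same slope. Thus, for some $\gamma_i>0$,

$$\lambda_i/\mu_i=\gamma_ie^{\kappa t}\qquad(t\in R_i).\tag{7}$$

*Step 3: $\kappa=\gamma_i=1$.* By (7) and oddness, $a$ extends to a homeomorphism between the unit circles of $V$ and $W$. It is smooth, with nonzero derivative, away from the six edge directions. Since $a$ is now injective, we may repeat Steps 1 and 2 for a triangle with three other edge directions. So the extension is smooth with nonzero derivative everywhere.

On the two sides of the direction $x_1-x_2$, formula (7) says, for $\delta>0$,

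$$
\begin{aligned}
a\big((x_1-x_2)+\delta(x_1-x_3)\big)&\propto(X_1-X_2)+\gamma_1^{-1}\delta^\kappa(X_1-X_3),\\
a\big((x_1-x_2)-\delta(x_2-x_3)\big)&\propto(X_1-X_2)-\gamma_2\,\delta^\kappa(X_2-X_3).
\end{aligned}
$$

A finite nonzero derivative requires $\kappa=1$. The vectors $x_1-x_3$ and $x_2-x_3$ agree modulo $x_1-x_2$, and the same holds for the $X_i$. So equality of the two one-sided derivatives requires $\gamma_1\gamma_2=1$. Likewise $\gamma_2\gamma_3=\gamma_3\gamma_1=1$, and every $\gamma_i$ equals $1$.

The linear map defined by $A_V(x_i-x_j)=X_i-X_j$ now has the required property. ∎

### A.5 Proof of Theorem 4.2

*A single linear map.* We first find $A\ne0$ with $a(u)\propto Au$ on a dense subset of $\Omega$. If $D=1$, take $Au=u\,a(1)$.

Otherwise fix $u_0\in\Omega$. By Lemma B.3, there is a residual set $\Omega'\subseteq\Omega$ of vectors $u$, not parallel to $u_0$, such that $u+tu_0\in\Omega$ for a residual set of $t$. For $u\in\Omega'$, apply Lemma 4.4 to $V=\operatorname{span}(u,u_0)$, and rescale so that $A_Vu_0=a(u_0)$.

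Fix $v$ with $\langle a(u_0),v\rangle>0$. Then $\langle b_v,u_0\rangle>0$. By Lemma 4.3(b) and (c), the increasing affine functions

$$t\mapsto\langle A_V(u+tu_0),v\rangle\qquad\text{and}\qquad t\mapsto\langle b_v,u+tu_0\rangle$$

have the same sign on a dense set. So they have the same root, which means that

$$\langle A_Vu,v\rangle=\frac{\langle a(u_0),v\rangle}{\langle b_v,u_0\rangle}\,\langle b_v,u\rangle.$$

The right side is linear in $u$ and does not involve $V$. Let $v$ range over a basis of $\mathbb R^d$ lying in the half-space $\langle a(u_0),v\rangle>0$. We obtain one linear map $A$ with $A_Vu=Au$ for all $u\in\Omega'$.

*Monotonicity.* By density, $\langle Au,v\rangle\ge0$ on the open set $O$. A nonzero bilinear form has no local minimum, so the inequality is strict on $O$. By Lemma 4.3(a), every admissible pair satisfies $\langle A(x-x'),z-z'\rangle\ge0$, and the inequality is strict for rigid pairs with $z\ne z'$.

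*Optimality.* Extend an admissible tuple to a cover by Lemma 4.2, and apply Lemma B.1 with $X_i=Ax_i$. This gives

$$\langle Ax_i,z_i\rangle-c_i\ge\langle Ax_{\sigma(i)},z_i\rangle-c_{\sigma(i)}.$$

Summing over $i$ cancels the constants. ∎

### A.6 Proof of Lemma 4.5

Property (A1) follows from the definition of admissibility and from closure under biases.

For (A2), let $P$ and $Q$ be the empirical laws of the two lists, and take $P_k$ and $g_k$ from Definition 2.1. The laws of $(X,g_k(X))$ with $X\sim P_k$ are tight, so a subsequence converges to a coupling $\gamma$ of $P$ and $Q$. Each neighborhood of a point of $\operatorname{supp}\gamma$ meets the graph of $g_k$ for all large $k$ in this subsequence. Hence $\operatorname{supp}\gamma$ is admissible.

Join $i$ to $j$ if $(x_i,z_j)\in\operatorname{supp}\gamma$. Any $s$ input indices carry $P$-mass at least $s/n$, so they have at least $s$ neighbors. Hall's theorem gives the permutation.

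Now let $z_i=g^*(x_i)$ define a graph tuple that is not rigid. Then there are a permutation $\sigma$, encoders $g_k$ and points $x_i^k\to x_i$ such that $g_k(x_i^k)\to z_{\sigma(i)}$ for all $i$, and $z_{\sigma(i)}\ne z_i$ for some $i$.

Form a directed multigraph on the distinct feature values, with an edge $i$ from $z_i$ to $z_{\sigma(i)}$. Every vertex has equal in-degree and out-degree, and some edge is not a loop. So there is a simple directed cycle of length $m\ge2$. Let $J$ be its set of edges. Label its vertices so that at least $2\lfloor m/2\rfloor\ge2m/3$ of its edges join opposite labels.

Let $h$ return the label of the nearest vertex of the cycle, and let $\rho$ be a quarter of the smallest distance between these vertices. In the $k$-th problem the target is uniform on $\{x_i^k:i\in J\}$, and $x_i^k$ has the label of $z_i$. The source is the image of this labeled distribution under $g^*$.

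Both feature laws converge in $W_1$ to the uniform law on the cycle, so $\operatorname{gap}(g_k)\to0$. For large $k$, we have $\varepsilon_S^\rho(h)=0$ and $\varepsilon_T(h\circ g_k)\ge2/3$. ∎

### A.7 Proofs of Theorem 4.3, Corollary 4.1 and Theorem 4.4

*Proof of Theorem 4.3.* The implications $4\Rightarrow1\Rightarrow2$ are immediate.

Assume 2. By Lemma 4.5, every graph tuple is rigid. So (A3) holds, and the admissible sets form a matching rule. Take $A$ from Theorem 4.2. For each $g\in\mathcal G$, the map $A^\top g$ is a convex gradient by Lemma B.2. If $g(x)\ne g(x')$, then $\langle x-x',A^\top(g(x)-g(x'))\rangle>0$. So $A^\top$ is one-to-one on the range of $g$, and 3 holds.

Assume 3, and fix $g^*$, $R$ and $\rho$. The map $A^\top$ is one-to-one on the compact set $C=g^*(B_R)$. By compactness there is $\eta>0$ such that, for all $z\in\mathbb R^d$ and $z^*\in C$,

$$\operatorname{dist}(z,C)\le\eta\ \text{ and }\ |A^\top(z-z^*)|\le\eta\quad\Longrightarrow\quad|z-z^*|\le\rho.$$

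Consider a problem in $B_R$ realized by $g^*$. The source features lie in $C$, so

$$\Pr\nolimits_T[\operatorname{dist}(g(X),C)>\eta]\le\operatorname{gap}(g)/\eta.$$

Lemma 4.1, applied to $A^\top g$ and $A^\top g^*$, gives

$$\Pr\nolimits_T\big[|A^\top(g(X)-g^*(X))|>\eta\big]\le\frac{6R\|A\|}{\tau\eta}\operatorname{gap}(g),$$

where $\tau$ depends only on $A^\top g^*$, $R$ and $\eta$. Outside these two events $|g(X)-g^*(X)|\le\rho$, so a target mistake is a margin error at $(g^*(X),Y)$. That event has probability $\varepsilon_S^\rho(h)$. Hence 4 holds. ∎

*Proof of Corollary 4.1.* Suppose that condition 3 holds, $Au=0$ and $A^\top g=\nabla\varphi$. Then $\langle u,\nabla\varphi\rangle=0$ everywhere, so $\varphi$ and $\nabla\varphi$ are constant along $u$. Since $A^\top$ is one-to-one on the range of $g$, we get $g(x+u)=g(x)$ for every $g\in\mathcal G$. By hypothesis $u=0$.

Thus $A$ is injective, which requires $d\ge D$. If $d=D$, take $M=A^{-\top}$. Conversely, such an $M$ gives condition 3 with $A=M^{-\top}$. ∎

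*Proof of Theorem 4.4.* Consider the tuples that lie in the interior of the set of graph tuples and have distinct inputs and distinct features. By flexibility, they are dense among admissible tuples. We show that each such tuple $(x_i,z_i)_{i\le n}$ is rigid.

If it is not, then $(x_i^k,g_k(x_i^k))\to(x_i,z_{\sigma(i)})$ for some $\sigma\ne\mathrm{id}$. Define $z^k_{\sigma(i)}=g_k(x_i^k)$. For large $k$, the tuple $(x_i^k,z_i^k)_{i\le n}$ lies on the graph of some $g^*\in\mathcal G$.

The maps $g_k$ and $g^*$ push the uniform law on the $x_i^k$ to the same distribution, but they differ at some input. Label the features so that the two images of this input have opposite labels. This gives a problem realized by $g^*$ on which $g_k$ has zero gap and positive target error, for a classifier with zero source error. That contradicts exact safety.

So (A3) holds. Lemma 4.5, Theorem 4.2 and Lemma B.2 complete the proof. ∎

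## B Technical Tools

The first lemma is the theorem of Saks and Yu (2005) in the form we need. We include a short proof.

**Lemma B.1.** Let nonempty sets $E_1,\dots,E_n$ cover $\mathbb R^d$, and let $X_1,\dots,X_n\in\mathbb R^d$ satisfy $\langle X_i-X_j,y-y'\rangle\ge0$ for all $y\in E_i$ and $y'\in E_j$. Then there are numbers $c_i$ such that

$$\langle X_i,y\rangle-c_i=\max_j\big(\langle X_j,y\rangle-c_j\big)\qquad\text{for all }y\in E_i.$$

*Proof.* Whenever $X_i\ne X_j$, choose a hyperplane $H_{ij}$ with normal $X_i-X_j$ that weakly separates $E_i$ from $E_j$. Off these hyperplanes, the field defined by $S(y)=X_i$ for $y\in E_i$ is well defined. It is constant on each chamber of the arrangement.

If two adjacent chambers have values $X_i\ne X_j$, their common facet lies in $H_{ij}$. So every jump of $S$ is normal to its facet, and the distributional Jacobian of $S$ is symmetric. Hence $S=\nabla\psi$ for a continuous piecewise affine function $\psi$.

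Let $z\in E_i$, and let $y$ lie off the hyperplanes. Integrating the hypothesis along the segment from $z$ to $y$ gives $\psi(y)-\psi(z)\ge\langle X_i,y-z\rangle$. By continuity this holds for all $y$. Put $c_i=\max_y(\langle X_i,y\rangle-\psi(y))$. Then $\psi\ge\langle X_i,\cdot\rangle-c_i$ everywhere, with equality on $E_i$. ∎

**Lemma B.2** (Rockafellar, 1970, Theorem 24.8 and Section 25). Let $T:\mathbb R^D\to\mathbb R^D$ be continuous. Suppose that $\sum_i\langle x_i,T(x_i)\rangle\ge\sum_i\langle x_{\sigma(i)},T(x_i)\rangle$ for all finite lists $(x_i)$ and all permutations $\sigma$. Then $T$ is a convex gradient.

**Lemma B.3** (Kuratowski–Ulam; see Oxtoby, 1980, Chapter 15). If $E\subseteq\mathbb R^k\times\mathbb R^l$ is residual, then the section $\{y:(x,y)\in E\}$ is residual for a residual set of $x$.
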